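\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{system}{System}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Sharp ergodicity thresholds for the asymptotic stability of adaptive filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain is observed in noise, and the model depends on an unknown parameter. The adaptive filter is obtained by giving the parameter a prior and adding it to the state. Papavasiliou showed that this filter merges with the one that knows the true parameter, for mixing kernels and under large deviation, differentiability and prior mass hypotheses. We determine how much ergodicity the conclusion requires. For regular $d$-dimensional models it holds if the signal forgets its past at rate $o(n^{-d/2})$, and it can fail at rate $O(n^{-d/2})$. For singular models the same threshold holds up to a logarithmic factor. If the prior is only known to have the true value in its support, geometric ergodicity suffices under a domination condition on the noise, and no slower rate does. Identifiability of the parameter is replaced by a weaker condition, which is also necessary.
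\end{abstract}

\noindent{\bf Key words:} nonlinear filtering, adaptive estimation, subgeometric ergodicity, posterior consistency.

\medskip
\noindent{\bf AMS subject classifications:} 60G35, 93E11, 62F12, 62F15.

\section{Introduction}

The optimal filter is the conditional law of a Markov signal given noisy observations. When the model contains an unknown parameter, the usual Bayesian remedy is to filter the signal and the parameter together. The enlarged chain is not ergodic, and the true parameter $\alpha$ usually has prior mass zero. General stability theorems therefore do not say whether this adaptive filter approaches the filter that knows $\alpha$.

Papavasiliou \cite{P} proved that it does, in expected total variation, for a bounded function of the signal observed in Gaussian noise. There every kernel is mixing, that is, bounded above and below by multiples of a fixed measure. The theorem also assumes a large deviation principle with a continuous rate function, a bound on the derivative of the kernel, a quantitative prior mass condition, and identifiability from the law of one observation. Its proof combines posterior consistency with the time-uniform perturbation bounds of Le Gland and Oudjane \cite{LO}.

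Each ingredient has been developed since. For a known model, van Handel \cite{vH} proved filter stability under Harris ergodicity alone. Douc, Moulines, Olsson and van Handel \cite{DMOH} proved consistency of maximum likelihood without mixing, and Douc, Olsson and Roueff \cite{DOR} did the same for the posterior. Both arguments need wrong parameters to have exponentially small likelihood, which \cite{DMOH} derives from geometric ergodicity, and neither concerns the adaptive filter. Filters with estimated parameters are treated in \cite{DGL} for finite state spaces, and misspecified filters are treated in \cite{GACM} under contraction hypotheses. Closest in spirit to our threshold is a sufficient condition of Gassiat and Rousseau \cite{GR} for posterior contraction with finitely many states. It bounds, in terms of the dimension, the prior mass of nearly non-ergodic transition matrices.

We remove the mixing hypothesis from the theorem of \cite{P} and find the rate of ergodicity that must replace it. Let $\beta(n)$ be the absolute regularity coefficient of the signal. For a regular $d$-dimensional model, the adaptive filter is stable if $\beta(n)=o(n^{-d/2})$, and it may be unstable if $\beta(n)=O(n^{-d/2})$. For singular or non-identifiable models, $\beta(n)=o((n\log^2n)^{-d/2})$ suffices. For arbitrary priors on a compact metric space, the threshold is geometric ergodicity. To our knowledge these thresholds are new, also as statements about posterior consistency. We do not know whether the logarithmic factor can be removed in the singular case.

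The exponent has a simple origin. Learning $d$ parameters costs a factor $n^{-d/2}$ in marginal likelihood. The filter can instead explain the data by one long excursion of the signal, at a cost of about $\beta(n)$, and it follows the cheaper explanation. Such excursions also defeat the earlier methods. Our theorem covers models that have no exponentially powerful tests, and in which the filter is not continuous in the parameter uniformly in time (Remark \ref{rem:last}).

Our proof finds a window shortly before time $n$ on which the Bayesian prediction is accurate, and carries this accuracy forward to time $n$. Several tools are borrowed. Combining tests with a lower bound on the marginal likelihood is due to Schwartz \cite{S}, and testing shell by shell goes back to Le Cam (see \cite{GV}). Bounding cumulative prediction error by a Hellinger martingale is also classical (see \cite{W}). From filtering theory we use only the theorem of \cite{vH}.

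Section 2 gives the setting. Section 3 studies the posterior and the marginal likelihood. Section 4 proves a substitute for uniform continuity of the filter. Section 5 contains the main theorem, and Section 6 shows that its thresholds are sharp.

\section{Definitions and Assumptions}

Let $E$ and $F$ be Polish spaces and $\Theta$ a compact metric space. The total variation distance $\|\cdot\|$ between probability measures takes values in $[0,2]$. We write $Y_{a:b}=(Y_a,\dots,Y_b)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{system}
The signal $(X_n)_{n\ge0}$ is a Markov chain on $E$ with kernel $K_\theta$. Given the signal, the observations $(Y_n)_{n\ge1}$ are independent, and $Y_n$ has density $g_\theta(X_n,\cdot)>0$ with respect to a $\sigma$-finite measure $\varphi$ on $F$. Both $K$ and $g$ are jointly measurable.
\end{system}

\begin{system}
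The pair $(\theta,X_0)$ has law $u\otimes\mu$, and given this pair the process evolves as in System 1.
\end{system}

For System 1 with $X_0\sim\rho$, we denote the law by $\PP_{\rho,\theta}$, the law of the observations by $Q_{\rho,\theta}$, and the filter by $\Psi^\theta_n(\rho)$. A superscript $n$ restricts a law to times up to $n$. The law of System 2, and expectation under it, are denoted by $\Pi$. Let $\Phi_n$ be the conditional law of $(\theta,X_n)$ given $Y_{1:n}$ under $\Pi$. Its marginals are the posterior $Z_n$ and the adaptive filter $\Psi_n^u(\mu)$. The law $\mu$ and the true parameter $\alpha$ are fixed.

We suppose that each $K_\theta$ has an invariant law $\pi_\theta$, and we omit the initial law from $\PP_{\rho,\theta}$ and $Q_{\rho,\theta}$ when it is $\pi_\theta$. Put
\[
b_m(\theta,x)=\|K_\theta^m(x,\cdot)-\pi_\theta\|,\qquad
\beta(m)=\sup_{\theta}\sup_{t\ge0}\EE_{\mu,\theta}\,b_m(\theta,X_t).
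\]
Both are nonincreasing in $m$.

\medskip\noindent{\bf Standing assumptions.} {\it We have $b_m(\theta,x)\to0$ for all $(\theta,x)$, and $\beta(m)\to0$. For each $m$, the map $\theta\mapsto\PP^m_{\mu,\theta}$ is continuous in total variation.}

\medskip
Letting $t\to\infty$ shows that $\int b_m(\theta,x)\pi_\theta(dx)\le\beta(m)$. Since $\|\mu K_\theta^t-\pi_\theta\|\le\beta(t)$, we also have
\begin{equation}\label{stat}
\|\PP^m_\theta-\PP^m_{\theta'}\|\le2\beta(t)+\|\PP^{t+m}_{\mu,\theta}-\PP^{t+m}_{\mu,\theta'}\|.
\end{equation}
Hence $\theta\mapsto\PP^m_\theta$ is continuous. Define
\[
D_k(\theta)=\|Q_\theta^k-Q_\alpha^k\|,\qquad
\Delta_k(\theta)=\|\PP_\theta((Y_{1:k},X_k)\in\cdot)-\PP_\alpha((Y_{1:k},X_k)\in\cdot)\|.
\]
These are continuous in $\theta$ and, by stationarity, nondecreasing in $k$. Let $\Theta_\alpha=\{\theta:Q_\theta=Q_\alpha\}$.

\medskip\noindent{\bf Identifiability of the filter.} {\it We say that the filter is identifiable if $\Delta_k(\theta)=0$ for all $\theta\in\Theta_\alpha$ and all $k$.}

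\medskip
Thus parameters that the observations cannot distinguish from $\alpha$ must give the same stationary filter. This is automatic if $\Theta_\alpha=\{\alpha\}$.

Let $\mathcal N_r$ be the closed ball of radius $r$ about $\alpha$. The following conditions are assumed only where stated.

\begin{itemize}
\item[(G)] The support of $u$ contains $\alpha$. There are a measurable $V:E\to[1,\infty)$ with $\mu(V)<\infty$, and constants $\lambda\in(0,1)$ and $c_0$, such that $K_\theta V\le\lambda V+c_0$ for all $\theta$. For each $R$, $b_m\to0$ uniformly on $\Theta\times W_R$, where $W_R=\{V\le R\}$. Finally, for all $\theta,\theta',x,x',y$,
\begin{equation}\label{dom}
g_\theta(x,y)\le e^{H(y)}g_{\theta'}(x',y),\qquad\text{where }\EE_\alpha H(Y_1)<\infty .
\end{equation}
\item[(L)] $\Theta\subset\mathbb R^d$, $u(\mathcal N_r)\ge cr^d$ for $r\le1$, and $\|\PP^n_{\mu,\theta}-\PP^n_{\mu,\theta'}\|\le C\sqrt n\,|\theta-\theta'|$ for all $n,\theta,\theta'$.
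\item[(S)] $u(\mathcal N_r)\le Cr^d$ for all $r$, and there are $\delta_0,C_0>0$ such that $D_n(\theta)\ge\delta_0$ whenever $n|\theta-\alpha|^2\ge C_0$.
\end{itemize}

Condition (G) expresses geometric ergodicity through a drift inequality. By Pinsker's inequality, the Lipschitz bound in (L) holds if the expected relative entropy of each transition of $(X,Y)$ is at most $C|\theta-\theta'|^2$. Condition (S) is what we mean by a regular model: $n$ observations detect a change of order $n^{-1/2}$ in the parameter. It implies $\Theta_\alpha=\{\alpha\}$.

The first standing assumption says that each $K_\theta$ is aperiodic and positive Harris recurrent. For such a signal with $g_\theta>0$, van Handel \cite[Sections 1 and 5]{vH} proved that
\begin{equation}\label{vH}
\|\Psi^\theta_n(\rho)-\Psi^\theta_n(\rho')\|\to0\quad Q_{\rho'',\theta}\text{-a.s., for all initial laws }\rho,\rho',\rho''.
\end{equation}
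The next fact is also known (see \cite{vH,DOR}).

\begin{lemma}\label{equiv}
For fixed $\theta$, the measures $Q_{\rho,\theta}$ are all equivalent.
\end{lemma}

\begin{proof}
Suppose $Q_{\rho,\theta}(A)=0$, and put $\chi_m(x)=(\varphi^{\otimes m}\otimes Q_{\delta_x,\theta})(A)$. Given $X_m$, the vector $Y_{1:m}$ is independent of the later observations and has a law equivalent to $\varphi^{\otimes m}$. So, for any initial law, the conditional probability of $A$ given $X_m$ vanishes exactly when $\chi_m(X_m)$ does. Hence $\rho K_\theta^m(\chi_m>0)=0$ and $Q_{\rho',\theta}(A)\le\|\rho K^m_\theta-\rho'K_\theta^m\|\to0$.
\end{proof}

Our goal is to prove
\begin{equation}\label{goal}
\lim_{n\to\infty}\EE_{\mu',\alpha}\|\Psi^u_n(\mu)-\Psi_n^\alpha(\mu')\|=0 .
\end{equation}
By (\ref{vH}) and Lemma \ref{equiv}, if this holds for one $\mu'$ then it holds for all. We therefore work under $\PP=\PP_{\nu,\alpha}$, taking $\nu=\mu$ under (L) and $\nu=\pi_\alpha$ under (G). The symbols $\EE$, $O_\PP$ and $o_\PP$ refer to this law.

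Let $M_n$ be the likelihood ratio of $\Pi$ to $\PP$ on $\sigma(Y_{1:n})$. It is a positive martingale of mean one, and
\begin{equation}\label{transfer}
\EE\big[M_n\,\Pi(\xi\mid Y_{1:n})\big]=\Pi(\xi)\qquad\text{for }\xi\ge0.
\end{equation}
We also use the following elementary bound. If $P,P'$ are laws of a pair $(U,W)$, then
\begin{equation}\label{cond}
E_P\|P(W\in\cdot\mid U)-P'(W\in\cdot\mid U)\|\le2\|P-P'\|.
\end{equation}
Indeed, the law with the $U$-marginal of $P$ and the conditional kernel of $P'$ is within $\|P-P'\|$ of $P'$.

\section{Consistency of the posterior}

We measure the error of the posterior by $Z_n(D_L)=\int D_L\,dZ_n$, and we need $L$ to grow with $n$. All our tests come from one construction.

\begin{lemma}\label{test}
Suppose that $D_L\ge\delta$ on $\Gamma\subset\Theta$, and that $\Gamma$ contains $\kappa$ points $\theta_j$ such that each $Q^L_\theta$, $\theta\in\Gamma$, is within $\delta/8$ of some $Q^L_{\theta_j}$. For $B\ge1$, put $\bar b_\theta=B^{-1}\sum_{i=0}^{B-1}b_L(\theta,X_{2iL})$. There is an event $A\in\sigma(Y_{1:2LB})$ such that, for all $\rho$ and all $\theta\in\Gamma$,
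\begin{align*}
\PP_{\rho,\alpha}(A^c)&\le\kappa e^{-\delta^2B/32}+\PP_{\rho,\alpha}(\bar b_\alpha>\delta/8),\\
\PP_{\rho,\theta}(A)&\le e^{-\delta^2B/32}+\PP_{\rho,\theta}(\bar b_\theta>\delta/8).
\end{align*}
In each line, the last term is at most $8\beta(L)/\delta$ if $\rho$ is $\mu$ or the invariant law.
\end{lemma}

\begin{proof}
Choose $F_j\subset F^L$ with $Q^L_{\theta_j}(F_j)\ge Q_\alpha^L(F_j)+\delta/2$. Each $\theta\in\Gamma$ then has a $j$ with $Q^L_\theta(F_j)\ge Q^L_\alpha(F_j)+7\delta/16$. Let $\hat p_j$ be the fraction of $i<B$ for which $Y_{(2i+1)L+1:(2i+2)L}\in F_j$, and let
\[
A=\{\hat p_j\le Q_\alpha^L(F_j)+\delta/4\text{ for all }j\}.
\]
Under any parameter $\theta$, the probability that block $i$ lies in $F_j$, given $(X,Y)$ up to time $2iL$, is within $b_L(\theta,X_{2iL})/2$ of $Q^L_\theta(F_j)$. So on $\{\bar b_\theta\le\delta/8\}$ either error forces the relevant $\hat p_j$ to deviate by at least $\delta/8$, in a fixed direction, from the average of these conditional probabilities. The Azuma--Hoeffding inequality gives both bounds. The last claim is Markov's inequality.
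\end{proof}

By (\ref{transfer}), for $A\in\sigma(Y_{1:s})$ we have
\begin{equation}\label{numer}
\EE[\one_AM_sZ_s(\Gamma)]=\int_\Gamma\PP_{\mu,\theta}(A)\,u(d\theta).
\end{equation}
Under (L), inequality (\ref{stat}) gives
\begin{equation}\label{lip}
\|Q^L_\theta-Q^L_{\theta'}\|\le2\beta(L)+C\sqrt L\,|\theta-\theta'|.
\end{equation}
For fixed $\delta$ and large $L$, we can therefore take $\kappa\le C(1+\sqrt L\operatorname{diam}\Gamma)^d$.

In the next two lemmas, $s_n\in[n/2,n]$ and $L_n\to\infty$ are deterministic integers.

\begin{lemma}\label{poly}
Assume (L). Then $1/M_n=O_\PP(n^{d/2})$. If $L_n=o(n/\log n)$ and $\beta(L_n)=o(n^{-d/2})$, then $Z_{s_n}(D_{L_n})=o_\PP(1)$.
\end{lemma}

\begin{proof}
Let $M_n'$ be the likelihood ratio for the prior $u$ conditioned on $\mathcal N_{\epsilon/\sqrt n}$. Then $\EE|M_n'-1|\le C\epsilon$ and $M_n\ge c\epsilon^dn^{-d/2}M_n'$. Thus $\PP(M_n<c\epsilon^dn^{-d/2}/2)\le2C\epsilon$, which is the first claim.

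Fix $\delta>0$ and apply Lemma \ref{test} to $\Gamma=\{D_{L_n}\ge\delta\}$, with $B=\lfloor n/(4L_n)\rfloor$. Since $\kappa=O(n^{d/2})$ and $B/\log n\to\infty$, both errors are $o(n^{-d/2})$. The first claim and (\ref{numer}) give $Z_{s_n}(\Gamma)=o_\PP(1)$.
\end{proof}

\begin{lemma}\label{regular}
Assume (L), (S) and $\beta(n)=O(n^{-d/2})$. Then $M_n=O_\PP(n^{-d/2})$. If $\beta(n)=o(n^{-d/2})$ and $L_n=o(n)$, then $Z_{s_n}(D_{L_n})=o_\PP(1)$.
\end{lemma}

\begin{proof}
Fix a large $a$ and put $r_j=2^ja/\sqrt n$. For each $j\ge0$ with $2^ja\le\log n$, apply Lemma \ref{test} with $\delta=\delta_0$ to
\[
\Gamma_j=\{r_j<|\theta-\alpha|\le2r_j\},\qquad L=\lceil C_0/r_j^2\rceil,\qquad B=\lfloor n/(2L)\rfloor .
\]
Here $\kappa$ is bounded, $B\ge c4^ja^2$ and $L\ge C_0n/\log^2n$. For large $n$, both errors are therefore at most $C\exp(-c4^ja^2)+n^{-1/3}$, with $c,C$ independent of $a$ and $j$. Also $u(\Gamma_j)\le C(2^ja)^dn^{-d/2}$.

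The remaining set $\Gamma=\{|\theta-\alpha|>n^{-1/2}\log n\}$ is tested in two stages. Let $m=\lfloor n/(4d)\rfloor$, $L=\lceil C_0n/\log^2n\rceil$ and $B=\lfloor m/(2L)\rfloor$. Then $B\ge c\log^2n$ and $\kappa=O(n^{d/2})$. For large $n$, Lemma \ref{test} with invariant initial laws gives $A'\subset F^m$ with $Q^m_\alpha(A')\ge1-n^{-1/3}$ and $Q^m_\theta(A')\le n^{-1/3}$ on $\Gamma$. Let
\[
A''=\{Y_{(2i+1)m+1:(2i+2)m}\in A'\text{ for }0\le i<2d\}.
\]
Conditioning successively at the times $2im$, we obtain
\[
\PP(A'')\ge1-2d(n^{-1/3}+\beta(m)),\qquad
\PP_{\mu,\theta}(A'')\le n^{-2d/3}+2d\beta(m)\quad(\theta\in\Gamma).
\]

Let $A_n$ be the intersection of $A''$ with the events for the shells $\Gamma_j$. Summing the errors gives
\begin{gather*}
\PP(A_n^c)\le\epsilon(a)+o(1),\\
n^{d/2}\,\EE\big[\one_{A_n}M_nZ_n(\mathcal N_{a/\sqrt n}^c)\big]\le\epsilon(a)+2dn^{d/2}\beta(m)+o(1),
\end{gather*}
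where $\epsilon(a)=C\sum_j(2^ja)^d\exp(-c4^ja^2)\to0$ as $a\to\infty$. Moreover $\EE[M_nZ_n(\mathcal N_{a/\sqrt n})]=u(\mathcal N_{a/\sqrt n})\le Ca^dn^{-d/2}$. This proves the first claim.

If $\beta(n)=o(n^{-d/2})$, these bounds and Lemma \ref{poly} yield
\[
\lim_{a\to\infty}\limsup_{n\to\infty}\EE Z_n(\mathcal N^c_{a/\sqrt n})=0.
\]
By (\ref{lip}), $D_{L_n}\to0$ uniformly on $\mathcal N_{a/\sqrt{s_n}}$ for each $a$. The second claim follows.
\end{proof}

Under (G) there is no quantitative bound on the prior mass. We show instead that the marginal likelihood loses little over every final stretch of time. Put $c_1=c_0/(1-\lambda)$, so that $K_\theta^mV\le\lambda^mV+c_1$ and $\pi_\theta(V)\le c_1$.

\begin{lemma}\label{loss}
Assume (G) and let $\epsilon>0$. For every sufficiently large $R$ there are $m$ and $\delta>0$ with the following property. If $U=\{D_m<\delta\}$ and $a_k=M_k\Phi_k(U\times W_R)$, then
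\[
\zeta_n:=\max_{0\le k\le n}e^{-\epsilon(n-k)}a_k/M_n=O_\PP(1).
\]
\end{lemma}

\begin{proof}
Choose $T\ge1$ such that $H_j=(H(Y_j)-T)^+$ has mean less than $\epsilon/3$. Put $\delta=\min\{1/2,\epsilon/(30T)\}$ and take any $R\ge(1+c_1)/\delta$. Choose $\ell$ with $\beta(\ell)\le\delta$ and $b_\ell\le\delta$ on $\Theta\times W_R$. Finally, choose $m>\ell$ with $\lambda^mR\le1$ and $\log(2/\delta)+T\ell\le\epsilon m/3$. A signal started in $W_R$ is then in $W_R$ at time $m$ with probability at least $1-\delta$.

Let $p_t$ be the $\PP$-conditional density of $Y_{t+1:t+m}$ given $Y_{1:t}$. Let $q_t$ be the subprobability density of the same block on the event $\{X_{t+m}\in W_R\}$, when $(\theta,X_t)$ is drawn from $\Phi_t$ conditioned on $U\times W_R$. If $a_t=0$, use any fixed law on $U\times W_R$. Bayes' formula gives
\[
a_{t+m}\ge a_t\xi_t,\qquad\xi_t=(q_t/p_t)(Y_{t+1:t+m}).
\]
Let $\bar p_t,\bar q_t$ be the marginal densities of the last $m-\ell$ coordinates. By (\ref{dom}),
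\begin{equation}\label{two}
\xi_t\ge\tfrac12e^{-\sum_{j=t+1}^{t+m}H(Y_j)},\qquad
\xi_t\ge e^{-\sum_{j=t+1}^{t+\ell}H(Y_j)}\,\frac{\bar q_t}{\bar p_t}(Y_{t+\ell+1:t+m}).
\end{equation}

Let $\bar p$ be the density of $Q_\alpha^{m-\ell}$. The $L^1$ distance from $\bar q_t$ to $\bar p$ is at most $3\delta$. The three contributions come from the constraint at time $t+m$, from $b_\ell$, and from $D_m$. Hence the set
\[
\{\bar q_t<\delta\bar p_t/2\}\subset\{\bar q_t<\bar p/2\}\cup\{\bar p_t>\bar p/\delta\}
\]
has $Q_\alpha^{m-\ell}$-measure at most $7\delta$. Let $G_t$ be the event that $Y_{t+\ell+1:t+m}$ lies in it. Then
\[
\PP(G_t\mid X_{0:t},Y_{1:t})\le7\delta+b_\ell(\alpha,X_t).
\]
Using the first bound of (\ref{two}) on $G_t$ and the second on its complement, we get
\[
-\log\xi_t\le\epsilon m/3+Tm\one_{G_t}+\sum_{j=t+1}^{t+m}H_j .
\]

Apply this for $t$ in $I_k=\{k,k+m,\dots\}\cap[0,n-m]$. On the last, incomplete block use $M_t\ge a_t$ and $M_j\ge e^{-H(Y_j)}M_{j-1}$. The result is
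\begin{equation}\label{sum}
\log\frac{a_k}{M_n}\le Tm+\frac\epsilon3(n-k)+\sum_{j=k+1}^nH_j+Tm\sum_{t\in I_k}\one_{G_t}.
\end{equation}
The maximum over $k\le n$ of each of the following sums is $O_\PP(1)$:
\[
\sum_{j=k+1}^n\Big(H_j-\frac\epsilon3\Big),\quad
\sum_{t\in I_k}\big(b_\ell(\alpha,X_t)-2\delta\big),\quad
\sum_{t\in I_k}\big(\one_{G_t}-8\delta-b_\ell(\alpha,X_t)\big).
\]
In the first two, the summands are stationary and ergodic with negative mean, along each residue class modulo $m$ for the second. So the claim follows from the ergodic theorem in reversed time. By the Azuma--Hoeffding inequality, the third sum exceeds $z>0$ with probability at most $\exp(-2\delta^2|I_k|-4\delta z)$, and the sum of these bounds over $k$ is at most $Ce^{-4\delta z}$. Since $10T\delta\le\epsilon/3$, the right side of (\ref{sum}) is at most $\epsilon(n-k)+O_\PP(1)$, uniformly in $k$.
\end{proof}

\begin{lemma}\label{geo}
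Assume (G). Then:
\begin{enumerate}
\item $Z_n(D_L)=o_\PP(1)$ for each fixed $L$;
\item $\lim_{R\to\infty}\sup_n\EE\Phi_n(V>R)=0$;
\item $\log^+(M_{n-L_n}/M_n)=o_\PP(L_n)$ whenever $L_n\to\infty$ and $L_n\le n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix $\delta>0$ and $\Gamma=\{D_L\ge\delta\}$. We may increase $L$ while keeping $\Gamma$ fixed. Choose $R$, and then $L$, so large that $\gamma=\lambda^{2L}+c_1/R$ satisfies $\gamma^{\delta/32}(1+c_1)\le e^{-1}$ and that $b_L\le\delta/16$ on $\Theta\times W_R$. Let $B=\lfloor n/(2L)\rfloor$, and let $I$ count the $i<B$ with $X_{2iL}\notin W_R$.

We have $K_\theta^{2L}V\le\gamma V$ off $W_R$, and $K^{2L}_\theta V\le(1+c_1)V$ everywhere. Iterating gives $\EE_{\rho,\theta}\gamma^{-I}\le\rho(V)(1+c_1)^B$, so
\[
\PP_{\rho,\theta}(\bar b_\theta>\delta/8)\le\PP_{\rho,\theta}(I>\delta B/32)\le\rho(V)e^{-B}.
\]
By compactness, $\kappa$ is finite. Hence both errors in Lemma \ref{test} are at most $Ce^{-cn}$ for $\rho\in\{\mu,\pi_\alpha\}$. In Lemma \ref{loss}, $a_0=u(U)\mu(W_R)>0$ for large $R$, so $1/M_n=O_\PP(e^{\epsilon n})$ for every $\epsilon>0$. Now (\ref{numer}) gives $Z_n(\Gamma)=o_\PP(1)$.

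2. Put $\lambda_1=(1+\lambda)/2$. Apply Lemma \ref{loss} with $e^{-2\epsilon}=\lambda_1$ and with $R$ so large that $R\ge2\mu(V)$ and $\lambda+2c_0/R\le\lambda_1$. The positive process $w_t=M_t\Phi_t(\one_UV)$ satisfies
\[
\EE[w_{t+1}\mid Y_{1:t}]=M_t\Phi_t(\one_UK_\theta V)\le(\lambda+c_0/R)w_t+c_0a_t .
\]
This is at most $\lambda_1w_t$ if $w_t>Ra_t$, and at most $(1+c_0)w_t$ always. Let $\tau$ be the last time $t\le n$ with $w_t\le Ra_t$; time $0$ has this property. For $k<n$,
\[
\EE[\one_{\{\tau=k\}}w_n/w_k]\le(1+c_0)\lambda_1^{n-k-1}.
\]
Thus $e^{\epsilon(n-\tau)}w_n/w_\tau$ has bounded mean. Since $w_\tau\le Ra_\tau\le R\zeta_ne^{\epsilon(n-\tau)}M_n$, we get $\Phi_n(\one_UV)=w_n/M_n=O_\PP(1)$. By part 1, $Z_n(U^c)=o_\PP(1)$. This proves the claim with $\limsup_n$ in place of $\sup_n$, and dominated convergence handles any finite set of $n$.

3. Given $\epsilon,\eta>0$, apply Lemma \ref{loss} with $R$ so large that $\sup_k\EE\Phi_k(V>R)\le\eta$. By part 1, $\EE(1-a_k/M_k)\le2\eta$ for large $k$, so $\PP(M_k>2a_k)\le4\eta$. Therefore, for large $n$,
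\[
\PP(M_{n-L_n}>e^{2\epsilon L_n}M_n)\le4\eta+\PP(2\zeta_n>e^{\epsilon L_n})=4\eta+o(1).\qedhere
\]
\end{proof}

\section{Uniform continuity of the stationary filter}

We now show that two stationary models with nearly the same law of $Y_{1:k}$ have nearly the same filter at time $k$, uniformly in large $k$. No rate of forgetting is needed. Put
\[
f_m(\theta)=\EE_\theta\|\Psi^\theta_m(\delta_{X_0})-\Psi^\theta_m(\pi_\theta)\|,\qquad f_m^*=\sup_\theta f_m(\theta).
\]

\begin{lemma}\label{forget}
We have $f_m^*\to0$.
\end{lemma}

\begin{proof}
By (\ref{vH}) and dominated convergence, $f_m(\theta)\to0$ for each $\theta$. By (\ref{cond}), $|f_m(\theta)-f_m(\theta')|\le5\|\PP_\theta^m-\PP^m_{\theta'}\|$, so $f_m$ is continuous.

We claim that $f_k\le4f_m$ for $k\ge m$. Draw $(X_0,Y_{1:m})$ from $\PP_\theta$, draw $X_m$ afresh from $\Psi_m^\theta(\pi_\theta)$, and continue with the dynamics of System 1. The resulting law of $(X_0,Y_{1:k},X_k)$ is within $f_m(\theta)$ of its law under $\PP_\theta$. Under the new law, $X_0$ and $X_k$ are independent given $Y_{1:k}$. Applying (\ref{cond}) twice, conditioning on $(X_0,Y_{1:k})$ and on $Y_{1:k}$, proves the claim.

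Finitely many of the open sets $\{f_m<\epsilon\}$ cover $\Theta$. Hence $f_k^*\le4\epsilon$ for large $k$.
\end{proof}

\begin{lemma}\label{cont}
Suppose that the filter is identifiable. For each $\epsilon>0$ there are $\delta>0$ and $k_0$ such that, for all $\theta$ and all $k\ge k_0$, $D_k(\theta)\le\delta$ implies $\Delta_k(\theta)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $S_m^\theta(y,\cdot)$ be $\Psi^\theta_m(\pi_\theta)$ evaluated at $y\in F^m$, and let $k\ge m$. Conditioning on $X_{k-m}$ and using stationarity shows that the $\PP_\theta$-law of $(Y_{1:k},X_k)$ is within $f_m^*$ of
\[
Q^k_\theta(dy)\,S_m^\theta(y_{k-m+1:k},dx).
\]
The same holds for $\alpha$. By (\ref{cond}), $\EE_\theta\|S_m^\theta(Y_{1:m},\cdot)-S^\alpha_m(Y_{1:m},\cdot)\|\le2\Delta_m(\theta)$. Hence
\[
\Delta_k(\theta)\le2f_m^*+2\Delta_m(\theta)+D_k(\theta).
\]
Fix $m$ with $f_m^*\le\epsilon/8$. The compact sets $\{\Delta_m\ge\epsilon/8,\ D_j\le1/j\}$ decrease in $j$. Their intersection is empty because the filter is identifiable, so one of them is empty. For that $j$, take $k_0=\max\{m,j\}$ and $\delta=\min\{1/j,\epsilon/2\}$.
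\end{proof}

\section{Asymptotic stability of the adaptive filter}

Denote the error in predicting a window of observations by
\[
e_{s,\ell}=\|\Pi(Y_{s+1:s+2\ell}\in\cdot\mid Y_{1:s})-\PP(Y_{s+1:s+2\ell}\in\cdot\mid Y_{1:s})\|.
\]
One well-predicted window controls the filter at later times. The signal reaches equilibrium during the first half of the window, and the filter forgets its initial condition during the second.

\begin{lemma}\label{window}
If $s+2\ell\le n$, then
\[
\EE\|\Psi_n^u(\mu)-\Psi^\alpha_n(\nu)\|\le2\EE\big[e_{s,\ell}+\Phi_s(b_\ell)+2Z_s(\Delta_{n-s})\big]+2\beta(\ell)+4f^*_\ell .
\]
\end{lemma}

\begin{proof}
Put $k=n-s-\ell\ge\ell$. Let $T(Y_{1:\ell},\cdot)$ be the $\PP_\alpha$-conditional law of $(Y_{\ell+1:k},X_k)$ given $Y_{1:\ell}$. Let $r(\theta,x)$ be the distance between the $\PP_{\delta_x,\theta}$-law of $(Y_{1:k},X_k)$ and $Q^\ell_{\delta_x,\theta}\otimes T$. Then
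\[
\int r(\theta,x)\pi_\theta(dx)=\EE_\theta\big\|\PP_\theta((Y_{\ell+1:k},X_k)\in\cdot\mid X_0,Y_{1:\ell})-T(Y_{1:\ell},\cdot)\big\|.
\]
Removing $X_0$ from the conditioning costs at most $f_\ell^*$, by the Markov property at time $\ell$. What remains is at most $2\Delta_k(\theta)$, by (\ref{cond}). Since $0\le r\le2$,
\[
\int r(\theta,x')K_\theta^\ell(x,dx')\le b_\ell(\theta,x)+f_\ell^*+2\Delta_k(\theta).
\]

Now condition on $Y_{1:s}$, and consider the law of $(Y_{s+1:n},X_n)$ under $\Pi$. Modify it by keeping the law of $Y_{s+1:s+2\ell}$ and drawing the remaining variables from $T(Y_{s+\ell+1:s+2\ell},\cdot)$. By the Markov property at time $s+\ell$, this changes the law by at most
\[
\Pi\big(r(\theta,X_{s+\ell})\mid Y_{1:s}\big)\le\Phi_s(b_\ell)+f_\ell^*+2Z_s(\Delta_k).
\]
The same modification under $\PP$ has expected size at most $\beta(\ell)+f_\ell^*$. Both modified laws use the kernel $T$, so their distance is $e_{s,\ell}$. The triangle inequality, the bound $\Delta_k\le\Delta_{n-s}$ and (\ref{cond}) finish the proof.
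\end{proof}

\begin{lemma}\label{criterion}
Suppose that the filter is identifiable. Let $\ell_n,J_n\to\infty$ be integers with $L_n=2\ell_nJ_n\le n/2$ for large $n$. Suppose that, for every deterministic sequence $s_n\in[n-L_n,n]$,
\begin{itemize}
\item[(a)] $\log^+(M_{n-L_n}/M_n)=o_\PP(J_n)$;
\item[(b)] $\Phi_{s_n}(b_{\ell_n})=o_\PP(1)$;
\item[(c)] $Z_{s_n}(D_{L_n})=o_\PP(1)$.
\end{itemize}
Then (\ref{goal}) holds.
\end{lemma}

\begin{proof}
Write $\ell,J,L$ for $\ell_n,J_n,L_n$, and put $t_i=n-L+2\ell i$. Let
\[
h_i=\EE\big[(M_{t_{i+1}}/M_{t_i})^{1/2}\mid Y_{1:t_i}\big],\qquad0\le i<J.
\]
This is the Hellinger affinity of the two laws in the definition of $e_{t_i,\ell}$. Hence $e_{t_i,\ell}^2\le8(1-h_i)\le-8\log h_i$. The variable $\Lambda=(M_n/M_{n-L})^{1/2}/\prod_ih_i$ has mean one, so by (a)
\[
\frac1J\sum_{i<J}e^2_{t_i,\ell}\le\frac8J\log^+\Lambda+\frac4J\log^+\frac{M_{n-L}}{M_n}=o_\PP(1).
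\]
The left side is bounded by $4$, so its mean tends to zero. We can therefore choose a deterministic $s_n\in\{t_0,\dots,t_{J-1}\}$ with $\EE e_{s_n,\ell}\to0$.

By (c) and Lemma \ref{cont}, $\EE Z_{s_n}(\Delta_{n-s_n})\le\EE Z_{s_n}(\Delta_L)\to0$. By (b) and Lemma \ref{forget}, the other terms in Lemma \ref{window} also tend to zero.
\end{proof}

\begin{theorem}\label{main}
Suppose that the standing assumptions hold, together with one of the following:
\begin{enumerate}
\item condition (G);
\item condition (L), and $\beta(n)=o\big((n\log^2n)^{-d/2}\big)$;
\item conditions (L) and (S), and $\beta(n)=o(n^{-d/2})$.
\end{enumerate}
Then $\EE_{\mu',\alpha}Z_n(O)\to1$ for every $\mu'$ and every open $O\supset\Theta_\alpha$. If the filter is identifiable, which is automatic in case 3, then for every initial law $\mu'$
\[
\lim_{n\to\infty}\EE_{\mu',\alpha}\|\Psi^u_n(\mu)-\Psi_n^\alpha(\mu')\|=0 .
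\]
If the filter is not identifiable, this limit fails for some prior satisfying the hypotheses of the same case.
\end{theorem}

\begin{proof}
We first verify (a)--(c) of Lemma \ref{criterion}. This step does not use identifiability.

{\it Case 1.} By part 1 of Lemma \ref{geo}, we can let $J_n\to\infty$ so slowly that $J_n^2=o(n)$ and $\sup_{s\ge n/2}\EE Z_s(D_{2J_n^2})\to0$. By part 3, (a) holds with $\ell_n$ replaced by any fixed $\ell$. By a diagonal argument it holds for some $\ell_n\to\infty$ with $\ell_n\le J_n$. Then (c) holds because $L_n\le2J_n^2$. Finally, (b) follows from part 2 and the uniform convergence of $b_\ell$ on each $\Theta\times W_R$.

{\it Case 2.} For each fixed $\eta>0$, $\beta(\lfloor\eta n/\log^2n\rfloor)=o(n^{-d/2})$. Choose $\eta_n\to0$ so slowly that $\ell_n=\lfloor\eta_nn/\log^2n\rfloor\to\infty$ and $\beta(\ell_n)=o(n^{-d/2})$. Put $J_n=\lceil\eta_n^{-1/2}\log n\rceil$, so that $L_n=o(n/\log n)$. Lemma \ref{poly} gives (c). Together with $\EE M_{n-L_n}=1$, it also gives $M_{n-L_n}/M_n=O_\PP(n^{d/2})$, and hence (a). By (\ref{transfer}), $\EE[M_s\Phi_s(b_\ell)]\le\beta(\ell)$. Since $1/M_{s_n}=O_\PP(n^{d/2})$, this gives (b).

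{\it Case 3.} Choose $\eta_n\to0$ so slowly that $\ell_n=\lfloor\eta_nn\rfloor\to\infty$ and $\beta(\ell_n)=o(n^{-d/2})$. Put $J_n=\lceil\eta_n^{-1/2}\rceil$, so that $L_n=o(n)$. Lemmas \ref{poly} and \ref{regular} give $M_{n-L_n}/M_n=O_\PP(1)$, and hence (a). Lemma \ref{regular} gives (c), and (b) follows as in case 2.

Lemma \ref{criterion} now gives stability when the filter is identifiable. By compactness, $O^c\subset\{D_j>1/j\}$ for some $j$. So (c) with $s_n=n$, together with Lemma \ref{equiv}, proves the statement about the posterior.

For the converse, let $\theta\in\Theta_\alpha$ and $u'=(u+\delta_\theta)/2$. In cases 1 and 2, $u'$ satisfies the same hypotheses as $u$. Suppose that (\ref{goal}) holds for both priors. With $M_n^\theta=dQ^n_{\mu,\theta}/dQ^n_{\nu,\alpha}$, we have
\[
\Psi_n^{u'}(\mu)=\frac{M_n^\theta\Psi_n^\theta(\mu)+M_n\Psi^u_n(\mu)}{M_n^\theta+M_n}.
\]
The martingale $M_n$ has a finite limit. By Lemma \ref{equiv} and $Q_\theta=Q_\alpha$, the limit of $M^\theta_n$ is positive. Hence $\|\Psi_n^\theta(\mu)-\Psi_n^\alpha(\nu)\|=o_\PP(1)$. By (\ref{vH}) and Lemma \ref{equiv},
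\[
\Delta_n(\theta)=\EE_\alpha\|\Psi_n^\theta(\pi_\theta)-\Psi_n^\alpha(\pi_\alpha)\|\to0 .
\]
As $\Delta_n(\theta)$ is nondecreasing, it vanishes for every $n$. Thus stability for all admissible priors forces the filter to be identifiable.
\end{proof}

\begin{remark}
Case 1 contains the main theorem of \cite{P}, when the continuity of $K_\theta$ assumed there is read in the norm $\sup_x\|\cdot\|$. Mixing, continuity and compactness bound the Dobrushin coefficients of the kernels away from one, so we may take $V\equiv1$. A bounded observation function with Gaussian noise gives (\ref{dom}) with $H(y)=C(1+|y|)$. The prior condition of \cite{P} puts $\alpha$ in the support of $u$, and its identifiability condition gives $\Theta_\alpha=\{\alpha\}$. The large deviation and differentiability hypotheses are not needed.
\end{remark}

\section{Sharpness of the thresholds}

The examples below use the observation scheme of \cite{P}: a fixed bounded function of the signal is observed in Gaussian noise. The state space is countable, the parameter is determined by the mean of one observation, and the filter starts from the correct law $\mu=\mu'=\pi_\alpha$.

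\begin{theorem}\label{sharp}
There are models of this form, satisfying the standing assumptions and (\ref{dom}), with the following properties.
\begin{enumerate}
\item For each $d\ge1$, there is one that satisfies (L) and (S) with the uniform prior on a cube and has $\beta(n)=O(n^{-d/2})$, but for which the posterior is inconsistent and
\[
\liminf_{n\to\infty}\EE\|\Psi^u_n(\mu)-\Psi^\alpha_n(\mu)\|>0 .
\]
\item For each positive nonincreasing sequence $v$ with $n^{-1}\log v(n)\to0$, there is one with $d=1$ and $\beta(n)\le v(n)$ for $n\ge1$, and a prior with $\alpha$ in its support, for which (\ref{goal}) fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(w(k))_{k\ge0}$ be positive, convex and decreasing to zero. Let $\xi_t$ be independent nonnegative integer variables with $P(\xi_t\le k)=e^{w(k+1)-w(k)}$, and put
\[
N_t=\max\{N_{t-1}-1,\ \xi_t\}.
\]
The law $\pi$ given by $\pi(N\le k)=e^{-w(k)}$ is invariant for this chain. Put $p=\pi(N=0)>0$. Let $\Theta=[-\frac12,\frac12]^d$ and $\alpha=0$. Given $(N_t)$, let $S_t\in\{-1,1\}^d$, $t\ge1$, be independent vectors with independent coordinates and mean $\theta\one_{\{N_t=0\}}$. The signal is $X_t=(N_t,S_t)$, and $Y_t$ is $S_t$ plus standard Gaussian noise. Then $\EE_\theta Y_1=p\theta$. Under $\alpha$ the observations are independent of $(N_t)$, so the $N$-marginal of $\Psi^\alpha_n(\mu)$ is $\pi$.

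Two copies of $(N_t)$ started at $j$ and $j'$, and driven by the same $\xi_t$, agree from time $\max\{j,j',1\}$ on. Hence, for $m\ge1$,
\[
b_m(\theta,(j,s))\le2\one_{\{j>m\}}+2w(m),\qquad\beta(m)\le4w(m).
\]
The relative entropy of $\PP^n_{\mu,\theta}$ with respect to $\PP^n_{\mu,\theta'}$ is at most $Cn|\theta-\theta'|^2$. This gives the standing assumptions and, for the uniform prior, (L).

To check (S), let $k$ be the number of zeros among $N_1,\dots,N_n$. It has mean $pn$ and is at most $n$, so $k\ge pn/2$ with probability at least $p/2$. Given $(N_t)$, the sum $\sum_{t\le n}\langle Y_t,\theta/|\theta|\rangle$ has variance at most $2n$. Its conditional mean is $k|\theta|$ under $\theta$ and $0$ under $\alpha$. Chebyshev's inequality at the level $pn|\theta|/4$ gives
\[
D_n(\theta)\ge p-\frac{128}{p^2n|\theta|^2},
\]
so (S) holds for the uniform prior.

Finally, given $N_0=j>n$, the vector $Y_{1:n}$ has law $Q_\alpha^n$ for every $\theta$. Since $N_0>2n$ implies $N_n>n$, every prior satisfies
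\begin{equation}\label{exc}
M_nZ_n(\cdot)\ge\pi(N>n)\,u(\cdot),\qquad M_n\Psi_n^u(\mu)(N>n)\ge\pi(N>2n).
\end{equation}

1. Take $w(k)=(k+1)^{-d/2}$ and $u$ uniform. Lemma \ref{regular} gives $M_n=O_\PP(n^{-d/2})$, while $\pi(N>2n)\ge cn^{-d/2}$. By (\ref{exc}), there is $c>0$ such that, for every $n$, with probability at least $1/2$ we have both $Z_n\ge cu$ and $\Psi_n^u(\mu)(N>n)\ge c$. On the other hand, $\Psi^\alpha_n(\mu)(N>n)=\pi(N>n)\to0$.

2. Take $d=1$ and $w(n)=\frac18\sum_{k\ge n}v(k)/(k+1)^2$. Then $w$ is convex, $4w\le v$, and $n^{-1}\log w(n)\to0$.

First let $u$ be any prior supported in $[r,\frac12]$ with $r>0$. By (\ref{exc}), the relative entropy $-\EE\log M_n$ is at most $-\log\pi(N>n)=o(n)$. The predictive laws of $Y_{t+1}$ under $\Pi$ and $\PP$ are mixtures of the same two Gaussian laws. Their distance is a fixed multiple of
\[
\Pi(S_{t+1}\mid Y_{1:t})\ge r\,P(\xi_1=0)\,\Psi_t^u(\mu)(N=0).
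\]
The chain rule and Pinsker's inequality give $\sum_{t<n}\EE[\Psi_t^u(\mu)(N=0)^2]=o(n)$. In particular,
\begin{equation}\label{lost}
\EE\Psi^u_t(\mu)(N=0)<p/2\quad\text{for infinitely many }t.
\end{equation}
For fixed $t$, the left side is continuous in $u$ in total variation, by dominated convergence.

Let $u_1$ be uniform on $[\frac14,\frac12]$. Given $u_j$, choose $t_j>t_{j-1}$ at which the inequality in (\ref{lost}) holds for $u_j$. Form $u_{j+1}$ by mixing $u_j$ with the uniform law on $[2^{-j-2},2^{-j-1}]$. Give the latter a weight in $(0,2^{-j}]$ so small that the inequalities at $t_1,\dots,t_j$ persist. The priors $u_j$ converge in total variation to a prior $u$ with support $[0,\frac12]$. It satisfies $\EE\Psi^u_{t_j}(\mu)(N=0)\le p/2$ for all $j$, whereas $\Psi^\alpha_{t_j}(\mu)(N=0)=p$.
\end{proof}

\begin{remark}\label{rem:last}
Take $d=1$ and $w(k)=(k+1)^{-2}$ in this model. By Theorem \ref{main}, the adaptive filter with the uniform prior is stable. Yet (\ref{lost}) with $u=\delta_\theta$ gives $\sup_n\EE\|\Psi^\theta_n(\mu)-\Psi_n^\alpha(\mu)\|\ge p$ for every $\theta>0$, so the uniform continuity used in \cite{P} fails. Also $Q^n_{\mu,\theta}\ge\pi(N>n)Q_\alpha^n$, so the exponential separation used in \cite{P,DMOH,DOR} fails for every $\theta$.
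\end{remark}

\end{document}
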